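# On a short proof of the ergodic convergence rate of a first-order primal-dual algorithm

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a short proof of the $O(1/N)$ ergodic rate established by Chambolle and Pock for their primal-dual algorithm. It covers Bregman proximal steps and an explicit smooth term, with the original step size condition and constant. The point at which the gap is tested is appended to the iterates, and one summation by parts then replaces the three-point identity and the Lyapunov argument of the known proofs.

**MSC Classification:** 49M29, 65K10, 90C25

**Keywords:** Saddle-point problems, primal-dual algorithms, ergodic convergence, Bregman distances, summation by parts.

## 1 Introduction

In this note we simplify the proof of the main result of Chambolle and Pock [3, Theorem 1]. That result bounds the ergodic primal-dual gap of the algorithm of [2], extended to smooth terms as in [5, 15] and to non-linear proximal steps. The whole proof consists of Lemma 1 and one chain of inequalities in Section 3. In Section 4 we also recover the other two $O(1/N)$ results of [3], on the overrelaxed and inertial variants. We do not treat the accelerated schemes.

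Several simplifications are already known, all based on the proximal-point interpretation of He and Yuan [8]. Lu and Yang [12] give a four-line argument for quadratic distances, with an additional estimate for explicit terms. The closest works are those of Valkonen [14] and of Jiang and Vandenberghe [9], who view the algorithm as a Bregman proximal point method. We take the function $\Phi$ in (6) from them. These analyses, like the recent one of Dai and Yan [6] for larger Euclidean steps, use the three-point identity [4] to follow the distance from each iterate to the test point.

We instead make the test point the last vertex of a polygon through the iterates, and add up tangent inequalities along the edges. Such sums are classical in the theory of cyclic monotonicity [13, 1], and they are related to the "be the leader" lemma of online learning [10]. What we claim is their use for this theorem, of which we know no earlier instance. Remark 2 compares the proofs step by step.

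The problem under study is

$$\min_{x\in\mathcal X}\max_{y\in\mathcal Y}\ \mathcal L(x,y)=\langle Kx,y\rangle+f(x)+g(x)-h^*(y),\tag{1}$$

on real Hilbert spaces $\mathcal X,\mathcal Y$, with the following hypotheses from [3]:

1. $K:\mathcal X\to\mathcal Y$ is linear and bounded, and $L=\|K\|$.
2. $f,g,h^*$ are proper, convex and lower semicontinuous, and $\nabla f$ exists and is $L_f$-Lipschitz on $\operatorname{dom}g$.
3. $\psi_x,\psi_y$ are 1-strongly convex, differentiable on open sets $S_x,S_y$, and finite on $\overline S_x\supseteq\operatorname{dom}g$ and $\overline S_y\supseteq\operatorname{dom}h^*$, respectively.

We write $z=(x,y)$, $C=\operatorname{dom}g\times\operatorname{dom}h^*$ and $S=S_x\times S_y$. For any function $F$ differentiable at $u'$, let

$$D_F(u,u')=F(u)-F(u')-\langle\nabla F(u'),u-u'\rangle,\tag{2}$$

and abbreviate $D_x=D_{\psi_x}$, $D_y=D_{\psi_y}$. Convexity of $f$, integration of $\nabla f$ along a segment and strong convexity of $\psi_x$ give, in this order,

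$$0\le D_f(x,x')\le\frac{L_f}{2}\|x-x'\|^2\le L_fD_x(x,x')\tag{3}$$

for $x\in\operatorname{dom}g$ and $x'\in\operatorname{dom}g\cap S_x$.

We adopt two conventions that are implicit in [3]. First, the iterates exist and lie in $S$, so that the algorithms are defined. Second, if an algorithm evaluates $\nabla f$ at a starting or extrapolated point $x'\notin\operatorname{dom}g$, then (3) holds for that $x'$ too. This is automatic when $\nabla f$ is $L_f$-Lipschitz on $\mathcal X$.

Our only other tool is the first-order condition at a minimum. If $\hat u$ minimizes $\phi+s$ on a convex set $U$, with $\phi:U\to\mathbb R$ convex and $s$ differentiable at $\hat u$, then

$$\phi(\hat u)-\phi(u)\le\langle\nabla s(\hat u),u-\hat u\rangle\qquad\text{for all }u\in U.\tag{4}$$

Indeed, minimality and convexity give $t(\phi(\hat u)-\phi(u))\le s(\hat u+t(u-\hat u))-s(\hat u)$ for $0<t\le1$. Divide by $t$ and let $t\to0$.

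## 2 The basic iteration

One step of the method sends a point $\bar z$ to a point $\hat z\in C$.

> **Iteration:** $\hat z=\mathcal{PD}_{\tau,\sigma}(\bar z)$
>
> $$\begin{cases}\hat x=\arg\min_x\ g(x)+\langle\nabla f(\bar x)+K^*\bar y,x\rangle+\frac1\tau D_x(x,\bar x),\\[3pt] \hat y=\arg\min_y\ h^*(y)-\langle K(2\hat x-\bar x),y\rangle+\frac1\sigma D_y(y,\bar y).\end{cases}\tag{5}$$

We associate with it the function

$$\Phi(z)=\frac1\tau\psi_x(x)+\frac1\sigma\psi_y(y)-\langle Kx,y\rangle-f(x).\tag{6}$$

**Lemma 1.** *Let $\hat z=\mathcal{PD}_{\tau,\sigma}(\bar z)$. Every $z\in C$ satisfies*

$$\mathcal L(\hat x,y)-\mathcal L(x,\hat y)\le\langle\nabla\Phi(\hat z)-\nabla\Phi(\bar z),z-\hat z\rangle.\tag{7}$$

*Proof.* Let $s=\Phi-\langle\nabla\Phi(\bar z),\cdot\rangle$, where

$$\nabla\Phi(\bar z)=\Big(\tfrac1\tau\nabla\psi_x(\bar x)-K^*\bar y-\nabla f(\bar x),\ \tfrac1\sigma\nabla\psi_y(\bar y)-K\bar x\Big).$$

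The bilinear term cancels in $s+\mathcal L$ and doubles in $s-\mathcal L$. Hence, up to constants, the two objectives in (5) are $(s+\mathcal L)(\cdot,\hat y)$ on $\operatorname{dom}g$ and $(s-\mathcal L)(\hat x,\cdot)$ on $\operatorname{dom}h^*$. By (4),

$$\begin{aligned}\mathcal L(\hat x,\hat y)-\mathcal L(x,\hat y)&\le\langle\nabla_xs(\hat z),x-\hat x\rangle,\\ \mathcal L(\hat x,y)-\mathcal L(\hat x,\hat y)&\le\langle\nabla_ys(\hat z),y-\hat y\rangle.\end{aligned}$$

The sum of these is (7). □

## 3 The non-linear algorithm

> **Algorithm 1: non-linear primal-dual method**
>
> - Initialization: take $z^0\in S$ and $\tau,\sigma>0$.
> - Iterations: for $n\ge0$, set $z^{n+1}=\mathcal{PD}_{\tau,\sigma}(z^n)$.

**Theorem 1** ([3, Theorem 1]). *Let $z^0,\dots,z^N$, $N\ge1$, come from Algorithm 1, and put $(X^N,Y^N)=\frac1N\sum_{n=1}^Nz^n$. Suppose that*

$$\Big(\frac1\tau-L_f\Big)D_x(x,x')+\frac1\sigma D_y(y,y')-\langle K(x-x'),y-y'\rangle\ge0\tag{8}$$

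*whenever $z\in C$ and $z'\in\{z^0,\dots,z^N\}$. Then every $(x,y)\in\mathcal X\times\mathcal Y$ satisfies*

$$\mathcal L(X^N,y)-\mathcal L(x,Y^N)\le\frac1N\Big(\frac1\tau D_x(x,x^0)+\frac1\sigma D_y(y,y^0)-\langle K(x-x^0),y-y^0\rangle\Big).\tag{9}$$

*Remark 1.* By strong convexity and Young's inequality, the usual rule $(\frac1\tau-L_f)\frac1\sigma\ge L^2$ implies (8) for any starting point.

In [3], condition (8) is stated for $z,z'\in C$, which covers our hypothesis when $z^0\in C$. The proof there also uses (8) at $z'=z^0$ when $z^0\notin C$, and this cannot be avoided. For example, take $\mathcal X=\mathcal Y=\mathbb R$, quadratic distances, $K=1$, $f=0$, $\tau=\sigma=2$, and let $g=h^*$ be the indicator function of $\{0\}$. Then (8) holds on $C$, but (9) fails for $z^0=(1,1)$ and $z=0$.

*Proof of Theorem 1.* We may assume $z\in C$, since otherwise the left side of (9) is $-\infty$. Write $p^n=\nabla\Phi(z^n)$ for $0\le n\le N$, and append the test point to the sequence by setting $z^{N+1}:=z$. From (6),

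$$D_\Phi(z,z')=\frac1\tau D_x(x,x')+\frac1\sigma D_y(y,y')-\langle K(x-x'),y-y'\rangle-D_f(x,x').\tag{10}$$

Thus (3) and (8) say that, on $C$, the function $\Phi$ lies above its tangents at $z^0,\dots,z^N$. In particular,

$$\langle p^n,z^{n+1}-z^n\rangle\le\Phi(z^{n+1})-\Phi(z^n),\qquad 0\le n\le N.\tag{11}$$

We use Jensen's inequality with Lemma 1, then sum by parts, then apply (11):

$$\begin{aligned}N\big(\mathcal L(X^N,y)-\mathcal L(x,Y^N)\big)&\le\sum_{k=1}^N\langle p^k-p^{k-1},z^{N+1}-z^k\rangle\\ &=\sum_{n=0}^N\langle p^n-p^0,z^{n+1}-z^n\rangle\\ &\le\Phi(z)-\Phi(z^0)-\langle p^0,z-z^0\rangle=D_\Phi(z,z^0).\end{aligned}\tag{12}$$

(Both sums equal $\sum_{1\le k\le n\le N}\langle p^k-p^{k-1},z^{n+1}-z^n\rangle$.) By (10) and $D_f\ge0$, this gives (9). □

*Remark 2.* The shortest earlier proofs we know, [12] for quadratic distances and [14] in general, take the following steps before Jensen's inequality:

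- (a) Rewrite the iteration as a subdifferential inclusion.
- (b) Deduce an inequality for the gap.
- (c) Expand it by the three-point identity.
- (d) Discard the distance between consecutive iterates.
- (e) Telescope the distances from the iterates to the test point.
- (f) Discard the last of those distances.

Lemma 1 obtains (b) directly from the two minimizations, with no inclusion and no separate estimate for the explicit term. Steps (c)–(f) become an exchange of two sums followed by the tangent inequality (11). No Lyapunov sequence is introduced, and the two uses of the step size condition, (d) and (f), become one.

The saving is in what must be introduced and checked. When fully expanded, the proofs rest on the same convexity inequalities. Indeed, keeping the slack in (11) gives

$$\sum_{n=1}^N\langle p^n-p^{n-1},z-z^n\rangle=D_\Phi(z,z^0)-\sum_{n=0}^ND_\Phi(z^{n+1},z^n),\qquad z^{N+1}=z.\tag{13}$$

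This holds for any differentiable $\Phi$ and any points, and its case $N=1$ is the three-point identity.

*Remark 3.* Estimate (12) is slightly stronger than (9), by the term $D_f(x,x^0)/N$. The proof uses inner products only as duality pairings, so it is valid in normed spaces with $K:\mathcal X\to\mathcal Y^*$.

It also covers [3, Remark 5], where $h^*=h_1^*+h_2^*$ and the smooth convex part $h_2^*$ is linearized at $\bar y$ in (5). One subtracts $h_2^*(y)$ from $\Phi$ and, in (8), subtracts the Lipschitz constant of $\nabla h_2^*$ from $1/\sigma$.

*Remark 4.* In the Euclidean case $\psi_x=\psi_y=\frac12\|\cdot\|^2$, let

$$M=\begin{pmatrix}\frac1\tau I&-K^*\\-K&\frac1\sigma I\end{pmatrix},\qquad\langle a,b\rangle_M=\langle Ma,b\rangle,\qquad\|a\|_M^2=\langle a,a\rangle_M.$$

If $f=0$ and $\tau\sigma L^2\le1$, then $\Phi=\frac12\|\cdot\|_M^2$ is convex. The $N+1$ edges $z^{n+1}-z^n$ add up to $z-z^0$, so the last sum in (13) is at least $\|z-z^0\|_M^2/(2(N+1))$. Therefore

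$$\mathcal L(X^N,y)-\mathcal L(x,Y^N)\le\frac{\|z-z^0\|_M^2}{2(N+1)}.$$

This is the optimal constant found by Gu and Yang [7] for the proximal point method. It is attained on $\mathbb R\times\mathbb R$ for $K=0$, $g(x)=x$, $h^*=0$, $\tau=1$, $z^0=0$ and $z=(-N-1,0)$.

## 4 Variants with overrelaxation and inertia

This section is not needed for Theorem 1. As in [3], we restrict it to the Euclidean case. In the proofs we may again fix $z\in C$, and we write $G(\hat z)=\mathcal L(\hat x,y)-\mathcal L(x,\hat y)$. Suppose that, for some $\kappa>0$,

$$\Big(\frac1\tau-\frac{L_f}{\kappa}\Big)\frac1\sigma\ge L^2.\tag{14}$$

Young's inequality gives $L_f\|u\|^2\le\kappa\|(u,v)\|_M^2$. In particular, $\|\cdot\|_M$ is a seminorm.

Replacing $f$ by its tangent at $\bar x$ leaves (5) unchanged. It lowers $G(\hat z)$ by $D_f(\hat x,\bar x)-D_f(x,\bar x)$, which is at most $\frac{L_f}2\|\hat x-\bar x\|^2$. Lemma 1 for this modified problem therefore gives the following form of [3, (17)]:

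$$G(\hat z)\le\langle\hat z-\bar z,z-\hat z\rangle_M+\frac\kappa2\|\hat z-\bar z\|_M^2.\tag{15}$$

### 4.1 The overrelaxed algorithm

> **Algorithm 2: overrelaxed primal-dual method**
>
> - Initialization: take $z^0$, $\tau,\sigma>0$ and $0<\rho_0\le\rho_1\le\dots\le\rho<2$.
> - Iterations: for $n\ge0$, set $\zeta^{n+1}=\mathcal{PD}_{\tau,\sigma}(z^n)$ and $z^{n+1}=z^n+\rho_n(\zeta^{n+1}-z^n)$.

**Theorem 2** ([3, Theorem 2]). *Assume (14) with $\kappa=2-\rho$, and put $(X^N,Y^N)=\frac1N\sum_{n=1}^N\zeta^n$. Every $z$ satisfies*

$$\mathcal L(X^N,y)-\mathcal L(x,Y^N)\le\frac{\|z-z^0\|_M^2}{2\rho_0N}.$$

*Proof.* Here we only condense the argument of [3]. Let $e=\zeta^{n+1}-z^n$. Since $\kappa\le2-\rho_n$, (15) gives

$$G(\zeta^{n+1})\le\langle e,z-z^n\rangle_M-\frac{\rho_n}2\|e\|_M^2=\frac{\|z-z^n\|_M^2-\|z-z^{n+1}\|_M^2}{2\rho_n}.$$

Sum over $0\le n<N$, using that $1/\rho_n$ is non-increasing, and apply Jensen's inequality. □

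### 4.2 The inertial algorithm

For the inertial scheme of Lorenz and Pock [11], appending the test point removes the separate treatment of the final terms in [3].

> **Algorithm 3: inertial primal-dual method**
>
> - Initialization: take $z^{-1}=z^0$, $\tau,\sigma>0$ and $0\le\alpha_0\le\alpha_1\le\dots\le\alpha<1/3$.
> - Iterations: for $n\ge0$, set $z^{n+1}=\mathcal{PD}_{\tau,\sigma}\big(z^n+\alpha_n(z^n-z^{n-1})\big)$.

**Theorem 3** ([3, Theorem 3], with the factor $1/N$ that is missing from the preprint's statement). *Assume (14) with $\kappa=(1-3\alpha)/(1+\alpha)^2$, and put $(X^N,Y^N)=\frac1N\sum_{n=1}^Nz^n$. Every $z$ satisfies*

$$\mathcal L(X^N,y)-\mathcal L(x,Y^N)\le\frac{1-\alpha_0}{2N}\|z-z^0\|_M^2.$$

*Proof.* Stop the algorithm at $z^N$ and set

$$z^{N+1}:=z,\qquad d^n=z^{n+1}-z^n,\qquad a_n=\tfrac12\|z-z^n\|_M^2,\qquad E=\tfrac12\sum_{n=0}^N\|d^n\|_M^2.$$

By (15), $\sum_{n=1}^NG(z^n)\le A_1+A_2+A_3$, where

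$$A_1=\sum_{n=0}^{N-1}\langle d^n,z-z^{n+1}\rangle_M,\qquad A_2=-\sum_{n=0}^{N}\alpha_n\langle d^{n-1},z-z^{n+1}\rangle_M,$$

$$A_3=\frac\kappa2\sum_{n=0}^{N-1}\|d^n-\alpha_nd^{n-1}\|_M^2.$$

The extra term $n=N$ in $A_2$ is zero.

Identity (13) for $\frac12\|\cdot\|_M^2$ reads $A_1=a_0-E$. The triangle inequality in $\ell^2$ gives $A_3\le\kappa(1+\alpha)^2E=(1-3\alpha)E$. For $A_2$, we have

$$\begin{aligned}-\langle d^{n-1},z-z^{n+1}\rangle_M&=a_n-a_{n-1}+\tfrac12\|d^{n-1}\|_M^2+\langle d^{n-1},d^n\rangle_M\\&\le a_n-a_{n-1}+\|d^{n-1}\|_M^2+\tfrac12\|d^n\|_M^2.\end{aligned}$$

Since $\alpha_n$ is non-decreasing, $a_{-1}=a_0$, $d^{-1}=0$ and $a_N=\frac12\|d^N\|_M^2$, it follows that

$$A_2\le(\alpha a_N-\alpha_0a_0)+2\alpha(E-a_N)+\alpha E\le3\alpha E-\alpha_0a_0.$$

Hence $A_1+A_2+A_3\le(1-\alpha_0)a_0$, and Jensen's inequality finishes the proof. □

## 5 Conclusion

The ergodic rate of the non-linear primal-dual algorithm follows from the first-order conditions of its two steps and from the tangent inequality for one function, summed along a polygon that ends at the test point. For quadratic distances and $f=0$, the gain over the already brief proof of [12] is small. The present argument, however, needs no additional step for Bregman distances or the smooth term. The same device gives the optimal Euclidean constant when $f=0$ and shortens the analysis of the inertial scheme.

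## References

[1] S. Bartz, H. H. Bauschke, J. M. Borwein, S. Reich, and X. Wang. Fitzpatrick functions, cyclic monotonicity and Rockafellar's antiderivative. *Nonlinear Anal.*, 66(5):1198–1223, 2007.

[2] A. Chambolle and T. Pock. A first-order primal-dual algorithm for convex problems with applications to imaging. *J. Math. Imaging Vision*, 40(1):120–145, 2011.

[3] A. Chambolle and T. Pock. On the ergodic convergence rates of a first-order primal-dual algorithm. Preprint, October 30, 2014, whose numbering we follow. Revised version in *Math. Program.*, 159:253–287, 2016.

[4] G. Chen and M. Teboulle. Convergence analysis of a proximal-like minimization algorithm using Bregman functions. *SIAM J. Optim.*, 3(3):538–543, 1993.

[5] L. Condat. A primal-dual splitting method for convex optimization involving Lipschitzian, proximable and linear composite terms. *J. Optim. Theory Appl.*, 158(2):460–479, 2013.

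[6] S. Dai and M. Yan. Unified ergodic primal-dual gap rates with unhalved primal stepsizes. *arXiv:2606.21482*, 2026.

[7] G. Gu and J. Yang. On the optimal ergodic sublinear convergence rate of the relaxed proximal point algorithm for variational inequalities. *arXiv:1905.06030*, 2019.

[8] B. He and X. Yuan. Convergence analysis of primal-dual algorithms for a saddle-point problem: from contraction perspective. *SIAM J. Imaging Sci.*, 5(1):119–149, 2012.

[9] X. Jiang and L. Vandenberghe. Bregman three-operator splitting methods. *arXiv:2203.00252*, 2022.

[10] A. Kalai and S. Vempala. Efficient algorithms for online decision problems. *J. Comput. System Sci.*, 71(3):291–307, 2005.

[11] D. Lorenz and T. Pock. An inertial forward-backward algorithm for monotone inclusions. *J. Math. Imaging Vision*, 51(2):311–325, 2015.

[12] H. Lu and J. Yang. On a unified and simplified proof for the ergodic convergence rates of PPM, PDHG and ADMM. *arXiv:2305.02165*, 2023.

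[13] R. T. Rockafellar. Characterization of the subdifferentials of convex functions. *Pacific J. Math.*, 17(3):497–510, 1966.

[14] T. Valkonen. First-order primal-dual methods for nonsmooth nonconvex optimisation. *arXiv:1910.00115*, 2019.

[15] B. C. Vũ. A splitting algorithm for dual monotone inclusions involving cocoercive operators. *Adv. Comput. Math.*, 38(3):667–681, 2013.
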